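# On the Stability Attainable by Bayes' Rule: A Two-Thirds Law for Likelihoods Chosen Independently of the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst whose model is accurate only to within $\epsilon$ in total variation can either change the updating rule, or keep Bayes' rule and change the likelihood. We determine how much the second option can achieve. Call a likelihood stable with error $\delta$ if, under every prior, its posterior predictive is asymptotically within $\delta$ of any data generating process that is $\epsilon$-close to a member of the original model in the support of that prior. We prove that every model with polynomial total variation covering numbers, on an infinite sample space, admits such a likelihood on its own parameter space with $\delta=O(\epsilon^{2/3}\log(1/\epsilon))$. No smoothness or bound on the densities is needed.

The exponent $2/3$ is sharp. In Gaussian linear regression with a Pareto covariate of index two, every likelihood has error at least of order $(\epsilon/\log(1/\epsilon))^{2/3}$. In the same model, the $\beta$-divergence posterior for the joint density has error $O(\epsilon)$ when $4/3\le\beta\le2$. The gap arises from asking one likelihood to serve every prior: a likelihood tailored to a single atomless prior can have limiting error arbitrarily close to $2\epsilon$. Both existence results take $\epsilon$ as given and are non-constructive.

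## 1 Introduction

Given a prior $\pi$, a likelihood model $\{h_\theta:\theta\in\Theta\}$ and observations $y_1,\dots,y_n$, Bayes' rule produces the posterior and posterior predictive

$$
\pi_n^h(d\theta)\propto\prod_{t=1}^n h_\theta(y_t)\,\pi(d\theta),\qquad m_n^h=\int h_\theta\,\pi_n^h(d\theta).\tag{1}
$$

A decision maker (DM) can rarely vouch for every probability that an elicited model $\{f_\theta\}$ asserts. Jewson, Smith and Holmes (2024) argue that the DM can at best claim accuracy $\epsilon$ in total variation distance (TVD), and illustrate that errors of this size can change the output of (1) substantially. They conclude that stability calls for a different updating rule, and recommend general Bayesian updating with the $\beta$-divergence ($\beta$D-Bayes).

An older remedy keeps (1) and replaces $f$ by a more resistant likelihood $h$, for example by using Student's $t$ errors in place of Gaussian ones (O'Hagan, 1979; West, 1984; Wang and Blei, 2018; Gagnon et al., 2020). A TVD neighbourhood makes this especially natural. If the DM cannot distinguish between its members, they may as well adopt the one under which Bayes' rule behaves best. The case for leaving Bayes' rule therefore depends on two questions. Does every model have a stable neighbour? And is the best neighbour as stable as a generalised update?

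We answer both for models with polynomial covering numbers and data generating processes (DGPs) within $\epsilon$ of the model. As is usual, the likelihood is first taken to be specified separately from the prior, so it must work under every prior.

* A stable neighbour always exists on an infinite sample space, with predictive error $O(\epsilon^{2/3}\log(1/\epsilon))$ (Theorem 1).
* In a one-parameter linear regression, no likelihood improves on the exponent $2/3$, while $\beta$D-Bayes with $4/3\le\beta\le2$ has exponent $1$ (Theorem 2).
* If the likelihood may instead depend on a given atomless prior, the limiting error can be brought arbitrarily close to $2\epsilon$ (Theorem 3).

All errors are measured in TVD. Jewson et al. (2024) assess each update in its own divergence, and identify the lack of a common measure as the main limitation of their analysis. Their results for Bayes' rule are also sufficient conditions only. Theorem 2 gives a lower bound over all likelihoods in a common metric.

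The closest precedent for Theorem 1 is Huber (1965). He showed that two distributions can be moved slightly so that their likelihood ratio becomes censored and gives a minimax robust test; see also Huber and Strassen (1973), and Huber (1964) for location models. Buja (1984) studied simultaneously least favourable experiments with more hypotheses. We do not seek an exactly least favourable experiment. We censor all likelihood ratios at once, approximately, at a cost logarithmic in the number of hypotheses. We know of no earlier general result of this kind.

Brittleness theorems (Owhadi et al., 2015) show that a neighbourhood contains some badly behaved model, whereas Theorem 2 limits its best behaved one. The posteriors of Baraud and Birgé (2020) and Baraud (2024) are robust in great generality, but they replace the likelihood by families of tests. Jewson (2026) reviews both remedies.

Section 2 defines stability. Sections 3, 4 and 5 present the three theorems, and Section 6 discusses their scope. All proofs are in the Appendix.

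## 2 A framework for comparing the two remedies

### 2.1 Models and neighbourhoods

Densities are taken with respect to a $\sigma$-finite measure $\mu$ on $\mathcal Y$, and likelihood models are jointly measurable in $(\theta,y)$. We identify a density with its distribution and write $\mathrm{TVD}(f,g)=\sup_A|f(A)-g(A)|$. Observations are independent draws from a distribution $g$, which need not have a density.

For the elicited model $f$, put
$$B(\theta_0,r)=\{\theta:\mathrm{TVD}(f_\theta,f_{\theta_0})\le r\}.$$
A prior *supports* $\theta_0$ if $\pi(B(\theta_0,r))>0$ for every $r>0$. The covering number $N(r)$ is the least number of sets $B(\theta,r)$ that cover $\Theta$.

**Condition 1 (Infinite sample space).** $\mathcal Y$ contains infinitely many disjoint sets of positive $\mu$-measure.

This holds for Lebesgue measure and for counting measure on the integers. A finite outcome space can be embedded in the integers, in which case the new likelihood gives a small probability to outcomes that $f$ excludes.

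### 2.2 General Bayesian inference and $\beta$D-Bayes

A general Bayesian update (Bissiri et al., 2016) replaces $h_\theta(y)$ in the posterior by $\exp\{-w\,\ell(y,\theta)\}$, for a loss $\ell$ and a fixed $w>0$. Its predictive is the posterior mean of $f_\theta$. The $\beta$D-Bayes update (Basu et al., 1998; Ghosh and Basu, 2016) uses

$$
\ell^{(\beta)}(y,\theta)=-\frac{f_\theta(y)^{\beta-1}}{\beta-1}+\frac1\beta\int f_\theta^\beta\,d\mu .
$$

We write $m_n^{(\beta)}$ for its predictive.

### 2.3 Stable likelihoods

**Definition 1 (Stable likelihood).** A likelihood model $\{h_\theta:\theta\in\Theta\}$ with strictly positive densities is *$(\epsilon,\delta)$-stable for $f$* if
$$
\limsup_{n\to\infty}\mathrm{TVD}(m_n^h,g)\le\delta\quad\text{almost surely}
$$
for every prior $\pi$, every $\theta_0$ that $\pi$ supports, and every $g$ with $\mathrm{TVD}(g,f_{\theta_0})\le\epsilon$.

Positivity prevents a contaminating observation from leaving the posterior undefined. Quantifying over priors means that $h$ can be shared between DMs, and that it remains reliable after restriction to a submodel or in a comparison of two parameter values.

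Definition 1 covers perturbations of the likelihood and of the DGP together. Suppose two DMs elicit different models, each adopts an $(\epsilon,\delta)$-stable likelihood, and they observe data from $g_1$ and $g_2$ satisfying the definition for their respective models. Their predictives then differ asymptotically by at most $2\delta+\mathrm{TVD}(g_1,g_2)$.

## 3 The stability attainable by changing the likelihood

**Theorem 1 (Existence of a stable neighbouring likelihood).** Assume Condition 1. Let $0<\epsilon\le1/2$, suppose $N=N(\epsilon)<\infty$, and put
$$
L=\log\frac{N+1}{\epsilon},\qquad \delta=150\,\epsilon^{2/3}L .
$$
There is a likelihood $h$ on $\Theta$, depending only on $f$ and $\epsilon$, that is $(\epsilon,\delta)$-stable for $f$ and satisfies $\mathrm{TVD}(h_\theta,f_\theta)\le\delta$ for every $\theta$.

Moreover, take any $n$, any prior with $\pi(B(\theta_0,\epsilon))>0$, and any $g$ with $\mathrm{TVD}(g,f_{\theta_0})\le\epsilon$. With probability at least $1-Ne^{-2n\epsilon^2}$,
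$$
\pi_n^h\{\theta:\mathrm{TVD}(h_\theta,g)>\delta\}\le\frac{N e^{-n\delta^2/115}}{\pi(B(\theta_0,\epsilon))}.\tag{2}
$$

If $N(\epsilon)\le(A/\epsilon)^q$ with $A\ge2$ and $q\ge1$, then $\delta=O(q\,\epsilon^{2/3}\log(A/\epsilon))$. Polynomial covering numbers hold whenever $\Theta$ is a bounded Euclidean set and $\theta\mapsto f_\theta$ is Hölder continuous in TVD. The densities may be unbounded or discontinuous, and their supports may depend on $\theta$.

The obvious repair is to mix each $f_\theta$ with weight $\epsilon$ of a common background density. This can bound the log-likelihood ratios by $L$, and Pinsker's inequality then gives error of order $\sqrt{\epsilon L}$. To improve the exponent, each pair of hypotheses needs its own censoring level, and all these levels must be compatible with one normalised likelihood.

Lemma A.4 achieves this. After each member of a finite model is moved by $O(\gamma)$, every pair at distance $d\ge3\gamma$ has expected log-likelihood ratio at least of order
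$$
d^2+\gamma S^2/L^3,
$$
where $S$ is the largest absolute log-likelihood ratio of that pair. The expectation is under the original, unmoved distribution. A perturbation of the DGP subtracts $O(\epsilon S)$. Whatever the value of $S$, the pair is therefore ordered correctly once $d$ exceeds a multiple of $\epsilon L^{3/2}/\sqrt\gamma$. Balancing this against $\gamma$ gives the exponent $2/3$.

## 4 The limits of changing the likelihood

Consider linear regression with Gaussian errors and a Pareto covariate. For $y=(x,z)\in[1,\infty)\times\mathbb R$, let
$$
f_\theta(x,z)=\psi(x)\,\phi(z-\theta x),\qquad \psi(x)=\nu x^{-\nu-1},\qquad\theta\in[0,1],\tag{3}
$$
where $\phi$ is the standard Gaussian density and $\nu\ge2$ is fixed.

**Theorem 2 (Separation of $\beta$D-Bayes from Bayes' rule under every likelihood).** For model (3) there are constants $c,C,\epsilon_0>0$, depending only on $\nu$, such that the following hold for $0<\epsilon\le\epsilon_0$.

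(i) Every $(\epsilon,\delta)$-stable likelihood has
$$
\delta\ge c\left(\frac{\epsilon}{\log(1/\epsilon)}\right)^{2/3}\ \text{ if }\nu=2,\qquad\qquad \delta\ge c\,\epsilon^{\nu/(\nu+1)}\ \text{ if }\nu>2 .
$$

(ii) Let $4/3\le\beta\le2$ and apply $\beta$D-Bayes to the joint density (3). For every prior supporting $\theta_0$ and every $g$ with $\mathrm{TVD}(g,f_{\theta_0})\le\epsilon$,
$$
\limsup_{n\to\infty}\mathrm{TVD}(m_n^{(\beta)},g)\le C\epsilon\quad\text{almost surely}.
$$

Model (3) has $N(\epsilon)\le1+1/\epsilon$. For $\nu=2$, Theorems 1 and 2 therefore determine the best attainable error up to logarithmic factors. In particular, $2/3$ is the exact worst-case exponent over models with polynomial covering numbers. For $\nu>2$ the Fisher information is finite and a polynomial gap remains.

Part (i) allows any error distribution, any dependence of that distribution on $x$, and any dependence on $\theta$, continuous or not. Its proof uses only priors on one or two points.

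That leverage points drive contamination bias is classical (Martin et al., 1989). The additional constraint here is that a likelihood has two jobs: it weighs the evidence, and it supplies the prediction. Informally, a likelihood that predicts to accuracy $\delta$ must follow the regression line out to covariates of size $\delta^{-1/\nu}$. Contamination placed there creates bias of order $\epsilon\delta^{-1/\nu}$. A general Bayesian update can discount those observations in its loss while still predicting them with $f_\theta$.

## 5 Likelihoods tailored to the prior

The next result shows that the quantifier over priors in Definition 1 cannot be dropped from Theorem 2.

**Theorem 3 (Linear stability for a single atomless prior).** Assume Condition 1. Let $\pi$ be an atomless prior, let $\epsilon>0$ and $0<\eta\le1/2$, and suppose $N(\eta)<\infty$. There is a likelihood $h$ on $\Theta$, depending on $f,\pi,\epsilon$ and $\eta$, with $\mathrm{TVD}(h_\theta,f_\theta)\le\epsilon+9\eta$ for all $\theta$ and with the following properties. Its posterior under $\pi$ is defined for every data set. Whenever $\mathrm{TVD}(g,f_{\theta_0})\le\epsilon$,
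$$
\sum_{n=0}^\infty\mathbb E_g\big(\mathrm{TVD}(m_n^h,g)-2\epsilon-10\eta\big)_+^2\le\frac12\log\frac{2N(\eta)}{\pi(B(\theta_0,\eta))}.
$$
In particular, if $\pi$ supports $\theta_0$, then $\limsup_n\mathrm{TVD}(m_n^h,g)\le2\epsilon+10\eta$ almost surely.

The constant $2$ is the optimal approximation factor in density estimation when sample sizes may not depend on the sample space (see Bousquet et al., 2019). Kale et al. (2026) and Aamand et al. (2026) attain it with optimal sample size by non-Bayesian algorithms that do not need to know $\epsilon$. Theorem 3 attains it for known $\epsilon$, in a cumulative sense, with an ordinary posterior predictive.

The construction uses the fine structure of $\theta$ to encode a high-dimensional nuisance parameter. Conditioning the prior on a subset of $\Theta$ can destroy this encoding, which is why there is no conflict with Theorem 2.

## 6 Discussion

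For models with polynomial covering numbers, Bayes' rule can always be made stable by a small change of likelihood. Stability alone is therefore not a reason to abandon it. The reason is quantitative. If the likelihood must serve every prior, its best error can be of order $\epsilon^{2/3}$, up to logarithms, in a model where $\beta$D-Bayes has error $O(\epsilon)$.

The results have several limits. They concern independent observations from a DGP near the model, and say nothing about gross misspecification. The likelihoods in Theorems 1 and 3 come from fixed-point theorems, and we give no efficient algorithm for finding them. The constant in Theorem 1 is not optimised, and we do not claim that its dependence on $L$ is sharp. Finally, $2/3$ is a worst-case exponent. Particular models may admit better likelihoods, and Theorem 2(ii) concerns model (3) only.

## Appendix A: Notation and Proofs

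### A.1 Notation and standard results

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $H$ for Shannon entropy and $\mathrm{KLD}$ for the Kullback–Leibler divergence. Pinsker's inequality states that $\mathrm{TVD}^2\le\mathrm{KLD}/2$.

We use the following theorem of Glicksberg (1952). A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. Consequently, a game with finitely many players has a pure Nash equilibrium if its strategy sets are nonempty, compact and convex, and each cost is jointly continuous and convex in that player's own strategy.

### A.2 Useful lemmas for proving Theorems 1 and 3

The first lemma reduces the problem to finitely many hypotheses and outcomes.

**Lemma A.1 (Finite reduction).** Assume Condition 1, $0<\eta\le1/2$ and $N=N(\eta)<\infty$. There exist

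* a measurable partition $\Theta_1,\dots,\Theta_N$ of $\Theta$,
* a strictly positive density $\omega$,
* a finite partition $\{Y_k:k\in\mathcal K\cup\{*\}\}$ of $\mathcal Y$ with every $\omega(Y_k)>0$,
* probability vectors $p_1,\dots,p_N$ that are strictly positive on $\mathcal K$ and zero at $*$,

with the following property. For a probability vector $\xi$, define its lift by $\bar\xi(y)=\xi(k)\omega(y)/\omega(Y_k)$ for $y\in Y_k$. Then
$$
\mathrm{TVD}(f_\theta,\bar p_i)\le4\eta\quad(\theta\in\Theta_i),\qquad \frac{p_i(k)}{p_j(k)}\le\frac{N+1}{\eta}\quad(k\in\mathcal K).
$$

*Proof.* Let $f_1,\dots,f_N$ be the centres of a cover, and assign each $\theta$ to the first centre within $\eta$ of $f_\theta$. Take any strictly positive density $f_0$ and put $\omega=(N+1)^{-1}\sum_{i=0}^Nf_i$.

By Condition 1 there is a set $Y_*$ with $0<\omega(Y_*)\le\eta/(N+1)$. Conditioning $f_i$ on its complement gives a density $f_i'$ within $\eta$ of $f_i$. The ratios $f_i'/\omega$ are bounded, so the complement has a finite partition on whose cells each ratio varies by at most $\eta$. Merge any null cells into a non-null one. The vector $p_i'(k)=f_i'(Y_k)$ then has a lift within $\eta$ of $f_i'$.

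Finally put $P=\sum_{i=0}^Np_i'$ and $p_i=(1-\eta)p_i'+\eta P/(N+1)$. This moves $p_i'$ by at most $\eta$, and $0<\eta P/(N+1)\le p_i\le P$ on $\mathcal K$. ∎

Lifting preserves TVD and mixtures, and the ratio of two lifts depends only on the cell.

The next lemma turns a bound on weighted sums of differences into a bound on individual differences, uniformly over a family of vectors. Controlling gradients by entropy increments is a known method for harmonic functions (Benjamini et al., 2015) and electrical flows (Schild et al., 2018; Gurel-Gurevich et al., 2026). We need a version for directed weights that are not balanced.

**Lemma A.2 (A simultaneous gradient bound).** Let $L\ge\max(1,\log N)$. Let $w_{ij}\ge0$ for $i\ne j$ and $\lambda_i\ge0$, with $i,j\in\{1,\dots,N\}$, and put $b_i=\sum_jw_{ij}-\sum_jw_{ji}$. Let $V\subset\mathbb R^N$ be a finite set in which every $v$ satisfies
$$
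\max_iv_i-\min_iv_i\le L,\qquad\Big|\sum_jw_{ij}(v_i-v_j)\Big|\le\lambda_i\quad\text{for all }i.
$$
Then
$$
\sum_{i\ne j}w_{ij}\max_{v\in V}(v_i-v_j)^2\le5L^3\sum_i(\lambda_i+|b_i|).
$$

*Proof.* Fix $a_i>\lambda_i$ and put $W_i=\sum_jw_{ij}$. Consider the random walk that, at $i$, stops with probability $a_i/(a_i+W_i)$ and moves to $j$ with probability $w_{ij}/(a_i+W_i)$. Let $\rho_i$ be the law of its final position when started at $i$. With $\mathbf 1_i$ the point mass at $i$,
$$
(a_i+W_i)\rho_i=a_i\mathbf 1_i+\sum_jw_{ij}\rho_j.\tag{4}
$$

For $v\in V$ define $\zeta_i=v_i+a_i^{-1}\sum_jw_{ij}(v_i-v_j)$. Both $(v_i)$ and $(\langle\rho_i,\zeta\rangle)$ solve the linear system $(a_i+W_i)t_i=a_i\zeta_i+\sum_jw_{ij}t_j$. This system is strictly diagonally dominant, so $v_i=\langle\rho_i,\zeta\rangle$. The entries of $\zeta$ lie in an interval of length $L+2\le3L$. Pinsker's inequality therefore gives
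$$
\max_{v\in V}(v_i-v_j)^2\le9L^2\,\mathrm{TVD}(\rho_i,\rho_j)^2\le\tfrac92L^2\,\mathrm{KLD}(\rho_j\|\rho_i).\tag{5}
$$

The entropy of a mixture is the average, over its components, of the component's entropy plus its KLD from the mixture. Applying this to (4) and dropping the nonnegative term from $\mathbf 1_i$,
$$
(a_i+W_i)H(\rho_i)\ge\sum_{j:\,w_{ij}>0}w_{ij}\{H(\rho_j)+\mathrm{KLD}(\rho_j\|\rho_i)\}.
$$
Summing over $i$ and using $0\le H\le\log N\le L$,
$$
\sum_{w_{ij}>0}w_{ij}\,\mathrm{KLD}(\rho_j\|\rho_i)\le\sum_i(a_i+b_i)H(\rho_i)\le L\sum_i(a_i+|b_i|).
$$
Combine this with (5) and let $a_i\downarrow\lambda_i$. ∎

In the next two lemmas, $p_1,\dots,p_N$ are strictly positive probability vectors on a finite set $\mathcal K$, with $|\log(p_i/p_j)|\le L$ and $L\ge\max(1,\log N)$.

**Lemma A.3 (Simultaneous censoring).** For every $\gamma>0$ there are $u_i\in\mathbb R^{\mathcal K}$ and $c_i\in[-\gamma,\gamma]$ such that, with $s_{ij}=\max_k|u_i(k)-u_j(k)|$,
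$$
\|e^{u_i}-p_i\|_1\le\gamma,\qquad \langle p_i-e^{u_i},u_i-u_j\rangle+c_i-c_j\ge\frac{\gamma s_{ij}^2}{5L^3}\quad\text{for all }i,j.\tag{6}
$$

*Proof.* Denote the slacks in (6) by
$$
A_i=\gamma-\|e^{u_i}-p_i\|_1,\qquad A_{ij}=\langle p_i-e^{u_i},u_i-u_j\rangle+c_i-c_j-\frac{\gamma s_{ij}^2}{5L^3}.
$$
Consider a game with the following players.

1. One player chooses nonnegative weights $(w_{ij})_{i\ne j}$ and $(\lambda_i)$, with total sum one, to minimise $\mathcal A=\sum w_{ij}A_{ij}+\sum\lambda_iA_i$.
2. One player chooses $c\in[-\gamma,\gamma]^N$ to maximise $\sum w_{ij}(c_i-c_j)=\sum b_ic_i$, with $b_i$ as in Lemma A.2.
3. For each $(i,k)$, one player chooses $u_i(k)$ in $J_k=[\min_j\log p_j(k),\max_j\log p_j(k)]$ to minimise
$$
t\mapsto\tfrac12\sum_{j\ne i}w_{ij}\{t-u_j(k)\}^2+\lambda_i|t-\log p_i(k)|.
$$

The game satisfies the conditions in Section A.1, so it has a Nash equilibrium. Fix one.

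The function in item 3 is non-increasing to the left of $J_k$ and non-decreasing to its right. Hence $u_i(k)$ minimises it over all of $\mathbb R$. Put $G_i(k)=\sum_jw_{ij}\{u_i(k)-u_j(k)\}$. The first-order condition, which has the form of a discrete obstacle problem, is
$$
|G_i(k)|\le\lambda_i,\qquad G_i(k)=\lambda_i\,\mathrm{sign}\{p_i(k)-e^{u_i(k)}\}\ \text{ whenever }p_i(k)\ne e^{u_i(k)}.
$$
It follows that
$$
\sum_jw_{ij}\langle p_i-e^{u_i},u_i-u_j\rangle=\langle p_i-e^{u_i},G_i\rangle=\lambda_i\|e^{u_i}-p_i\|_1,
$$
which cancels the norm in $\lambda_iA_i$. The second player achieves $\sum b_ic_i=\gamma\sum|b_i|$. Therefore
$$
\mathcal A=\gamma\sum_i(\lambda_i+|b_i|)-\frac{\gamma}{5L^3}\sum_{i\ne j}w_{ij}s_{ij}^2 .
$$

Each $J_k$ has length at most $L$. Lemma A.2, applied to $V=\{(u_i(k))_{i\le N}:k\in\mathcal K\}$, thus gives $\mathcal A\ge0$. By the optimality of the first player, $\mathcal A$ equals the smallest slack. So all slacks are nonnegative. ∎

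The vectors $e^{u_i}$ need not sum to one. Simply rescaling them could shift log-likelihood ratios by order $\gamma$, far more than the margin of order $\gamma^2$ that we need. We instead place a small surplus on the extra outcome $*$, and show that contamination there does no additional harm.

**Lemma A.4 (A normalised likelihood with a margin).** For $0<\gamma\le1/8$ there are strictly positive probability vectors $\xi_1,\dots,\xi_N$ on $\mathcal K\cup\{*\}$ such that $\mathrm{TVD}(\xi_i,p_i)\le7\gamma$ and
$$
\Big\langle p_i,\log\frac{\xi_i}{\xi_j}\Big\rangle\ge\frac12\big(\mathrm{TVD}(p_i,p_j)-\gamma\big)_+^2+\frac{\gamma S_{ij}^2}{45L^3},\qquad S_{ij}=\max_{\mathcal K\cup\{*\}}\Big|\log\frac{\xi_i}{\xi_j}\Big|.\tag{7}
$$

*Proof.* Take $u$ and $c$ from Lemma A.3, and put $Z_i=\sum_ke^{u_i(k)}\in[1-\gamma,1+\gamma]$. Define
$$
t_i=4\gamma-c_i+(Z_i-1-\log Z_i)\ge3\gamma,\qquad \xi_i(k)=\frac{e^{u_i(k)-t_i}}{Z_i},\qquad\xi_i(*)=1-e^{-t_i}.
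$$

*Closeness.* On $\mathcal K$ we have $\log\xi_i=u_i+c_i-Z_i+1-4\gamma\ge u_i-6\gamma$. Hence $\sum_k\min(p_i,\xi_i)\ge e^{-6\gamma}(1-\gamma)\ge1-7\gamma$.

*Margin.* The left side of (7) equals
$$
\big[\langle p_i-e^{u_i},u_i-u_j\rangle+c_i-c_j\big]+\big[\langle e^{u_i},u_i-u_j\rangle-Z_i+Z_j\big].
$$
By (6), the first bracket is at least $\gamma s_{ij}^2/(5L^3)$. For the second, use $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and then Cauchy–Schwarz. This bounds it below by
$$
\frac{\|e^{u_i}-e^{u_j}\|_1^2}{2(Z_i+Z_j)}\ge\frac{(\mathrm{TVD}(p_i,p_j)-\gamma)_+^2}{1+\gamma}.
$$
It remains to prove that $S_{ij}\le3s_{ij}$.

*Size of the ratios.* Applying (6) to $(i,j)$ and to $(j,i)$ gives $|c_i-c_j|\le\gamma s_{ij}$. Also $|\log Z_i-\log Z_j|\le s_{ij}$, and between these two logarithms the function $r\mapsto e^r-1-r$ has derivative at most $\gamma$ in absolute value. Thus $|t_i-t_j|\le2\gamma s_{ij}$.

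On $\mathcal K$ this gives $|\log(\xi_i/\xi_j)|\le(2+2\gamma)s_{ij}$. At $*$, the function $t\mapsto\log(1-e^{-t})$ has derivative $1/(e^t-1)\le1/(3\gamma)$ for $t\ge3\gamma$, so $|\log(\xi_i(*)/\xi_j(*))|\le2s_{ij}/3$. ∎

### A.3 Proof of Theorem 1

If $\delta\ge1$, take every $h_\theta$ equal to one strictly positive density. Otherwise put $\gamma=14\epsilon^{2/3}L$, which is less than $1/8$. Apply Lemma A.1 with $\eta=\epsilon$, then Lemma A.4, and set $h_\theta=\bar\xi_i$ for $\theta\in\Theta_i$. Then $\mathrm{TVD}(h_\theta,f_\theta)\le7\gamma+4\epsilon\le\delta$.

Fix $\pi$, $\theta_0$ and $g$, and write $B=B(\theta_0,\epsilon)$. Choose $i$ with $\pi(\Theta_i\cap B)\ge\pi(B)/N>0$. Passing through a point of $\Theta_i\cap B$ gives $\mathrm{TVD}(g,\bar p_i)\le6\epsilon$.

Call $j$ *far* if $\mathrm{TVD}(p_i,p_j)\ge3\gamma$. If $j$ is not far, then
$$\mathrm{TVD}(\bar\xi_j,g)\le7\gamma+3\gamma+6\epsilon\le\delta.$$
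So it suffices to bound the posterior mass of the far cells.

For a far $j$, put $X=\log(\bar\xi_i/\bar\xi_j)$ and $S=S_{ij}$. Then $|X|\le S$ everywhere, and $S>0$ by (7). Moreover,
$$
\mathbb E_gX\ge2\gamma^2+\frac{\gamma S^2}{45L^3}-12\epsilon S .
$$
The arithmetic–geometric mean inequality gives
$$
\gamma^2+\frac{\gamma S^2}{45L^3}\ge\frac{2\cdot14^{3/2}}{\sqrt{45}}\,\epsilon S\ge14\epsilon S,
$$
so $\mathbb E_gX\ge\gamma^2+2\epsilon S$. By Hoeffding's inequality, $\sum_{t\le n}X(y_t)\ge n\gamma^2$ except with probability at most $e^{-2n\epsilon^2}$.

Take a union bound over the far $j$. With probability at least $1-Ne^{-2n\epsilon^2}$, their total posterior mass is at most $e^{-n\gamma^2}/\pi(\Theta_i)$. Since $\gamma^2\ge\delta^2/115$, this proves (2).

By convexity, $\mathrm{TVD}(m_n^h,g)$ is at most $\delta$ plus the left side of (2). The Borel–Cantelli lemma then gives $(\epsilon,\delta)$-stability. ∎

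### A.4 Proof of Theorem 2

Constants in this section depend only on $\nu$. With $\Phi$ the Gaussian distribution function,
$$\mathrm{TVD}(f_\theta,f_{\theta'})=\int\{2\Phi(x|\theta-\theta'|/2)-1\}\psi(x)\,dx.$$
Since $x\ge1$ and $\int x\psi\le2$,
$$
|\theta-\theta'|/3\le\mathrm{TVD}(f_\theta,f_{\theta'})\le|\theta-\theta'|.\tag{8}
$$

#### Part (i)

Let $h$ be $(\epsilon,\delta)$-stable. The claimed lower bounds exceed $\epsilon$ when $\epsilon$ is small, so we may replace $\delta$ by $\max(\delta,\epsilon)$. We may also assume that $\delta$ is below a small constant. A point prior at $\theta$, with $g=f_\theta$, shows that
$$
\mathrm{TVD}(h_\theta,f_\theta)\le\delta\quad\text{for all }\theta.\tag{9}
$$

Choose an integer $M$ with $\tau=1/M\in[12\delta,24\delta]$, and put
$$
K=(10\delta)^{-1/\nu},\qquad I=\int_1^Kx^2\psi(x)\,dx .
$$
For small $\delta$ we have $12\le K\le\delta^{-1/2}$, $K\tau\le1$ and $I\ge1/2$. Write $f_j$ and $h_j$ for the densities at $\theta=j\tau$. For $0\le j<M$ define
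$$
\Delta_j=f_{j+1}-f_j,\qquad X_j=\log\frac{h_{j+1}}{h_j},\qquad s_j=\operatorname{ess\,sup}|X_j|,\qquad S=\sum_js_j .
$$

**Step 1: stability requires a margin.** We claim that $s_j<\infty$ and
$$
\int\Delta_jX_j\ge\epsilon s_j.\tag{10}
$$

Use the uniform prior on $\{j\tau,(j+1)\tau\}$. Suppose that $\mathrm{TVD}(g,f_{j+1})\le\epsilon$ and that $X_j$ is bounded $g$-almost surely. If $\mathbb E_gX_j<0$, the predictive converges almost surely to $h_j$. But (8) and (9) give $\mathrm{TVD}(h_j,g)\ge\tau/3-\delta-\epsilon\ge2\delta$, which contradicts stability. Hence $\mathbb E_gX_j\ge0$. In the same way, $\mathbb E_gX_j\le0$ when $g$ is within $\epsilon$ of $f_j$.

Choose $T$ with $f_{j+1}(|X_j|>T)\le\epsilon/2$, and let $f'$ be $f_{j+1}$ conditioned on $\{|X_j|\le T\}$. Let $\kappa$ be any density under which $X_j$ is bounded. Taking $g=(1-\epsilon/2)f'+(\epsilon/2)\kappa$ gives $\mathbb E_\kappa X_j\ge-2T/\epsilon$. So $X_j$ is essentially bounded below, and by symmetry it is essentially bounded above.

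Now contaminate $f_{j+1}$ with mass $\epsilon$ where $X_j$ is nearly smallest, and $f_j$ where it is nearly largest. This yields
$$
(1-\epsilon)\int f_{j+1}X_j+\epsilon\operatorname{ess\,inf}X_j\ \ge\ 0\ \ge\ (1-\epsilon)\int f_jX_j+\epsilon\operatorname{ess\,sup}X_j .
$$
Both $h_j$ and $h_{j+1}$ integrate to one, so $\operatorname{ess\,inf}X_j\le0\le\operatorname{ess\,sup}X_j$. Subtracting proves (10).

**Step 2: the likelihood must vary quickly.** Let $\theta<\theta'$ be grid points with $\theta'-\theta\ge2/K$, and let $A=\{x\ge K,\ z<x(\theta+\theta')/2\}$. The event $\{x\ge K\}$ has probability $10\delta$, so
$$
f_\theta(A)\ge10\delta\,\Phi(1)\ge8.4\delta,\qquad f_{\theta'}(A)\le1.6\delta .
$$
By (9), $h_\theta(A)/h_{\theta'}(A)\ge7.4/2.6>e$. The $s_j$ between $\theta$ and $\theta'$ therefore sum to at least one. Since $\tau\le1/K$, the interval $[0,1]$ contains at least $\lfloor K/3\rfloor$ non-overlapping intervals of this kind. Thus
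$$
S\ge K/4.\tag{11}
$$

**Step 3: the total margin is small.** We show that
$$
\sum_j\int\Delta_jX_j\le5\tau I+C\delta^{3/2}\sqrt I\,S.\tag{12}
$$
We use $\int|\phi'|\le1$ and $\int|\phi''|\le1$. First,
$$
\int_{x>K}|\Delta_j|\le\tau\int_K^\infty x\psi\le20\tau\delta K\le C\delta^{3/2},
$$
so the region $\{x>K\}$ contributes at most $C\delta^{3/2}S$.

On $U=\{x\le K\}$ put $\Lambda_j=\log(f_{j+1}/f_j)$ and $r_j=\log(h_j/f_j)$. Let $v_j$ be $r_j$ clipped to $[-1,1]$, and let $E_j=U\cap\{|r_j|>1\}$. Write
$$
X_j=\Lambda_j+(v_{j+1}-v_j)+R_j .
$$
The remainder $R_j=(r_{j+1}-v_{j+1})-(r_j-v_j)$ vanishes outside $E_j\cup E_{j+1}$. It satisfies $|R_j|\le|r_{j+1}-r_j|\le s_j+|\Lambda_j|$ almost everywhere. We treat the three terms in turn.

(a) The product $\Delta_j\Lambda_j$ is nonnegative, and $\int_U\Delta_j\Lambda_j=\tau^2I$. Summing over $j$ gives $\tau I$.

(b) We have $\int_U|\Delta_j|\le\tau I$ and $\int_U|\Delta_j-\Delta_{j-1}|\le\tau^2I$. Since $|v_j|\le1$, summation by parts gives
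$$
\sum_j\int_U\Delta_j(v_{j+1}-v_j)=\int_U\Big\{\Delta_{M-1}v_M-\Delta_0v_0-\sum_{j=1}^{M-1}(\Delta_j-\Delta_{j-1})v_j\Big\}\le3\tau I .
$$

(c) On $E_j$ we have $|h_j-f_j|\ge f_j/2$, so (9) gives $f_j(E_j)\le4\delta$. Because $K\tau\le1$,
$$
\int_U\frac{\Delta_j^2}{f_j}=\int_U\frac{\Delta_j^2}{f_{j+1}}=\int_1^K(e^{\tau^2x^2}-1)\psi(x)\,dx\le2\tau^2I .
$$
Cauchy–Schwarz, applied on $E_j$ and on $E_{j+1}$, gives $\int_{E_j\cup E_{j+1}}|\Delta_j|\le2\tau\sqrt{8\delta I}$. Using (a) for the part involving $|\Lambda_j|$,
$$
\sum_j\int_U|\Delta_jR_j|\le\tau I+C\delta^{3/2}\sqrt I\,S .
$$
Adding these bounds proves (12).

**Step 4: conclusion.** Sum (10) over $j$, apply (12), divide by $S$ and use (11). Since $\nu\ge2$,
$$
\epsilon\le20\tau I/K+C\delta^{3/2}\sqrt I\le C\delta^{1+1/\nu}I .
$$
If $\nu>2$, then $I\le\nu/(\nu-2)$. If $\nu=2$, then $I=\log\{1/(10\delta)\}\le\log(1/\epsilon)$. This proves (i).

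#### Part (ii)

The integral $\int f_\theta^\beta$ does not depend on $\theta$. The loss is bounded, and
$$
|\partial_\theta\ell^{(\beta)}(y,\theta)|\le x\,\psi(x)^{\beta-1}\sup_t|t|\phi(t)^{\beta-1}\le C_1,
$$
because $(\nu+1)(\beta-1)\ge1$. Put $d=|\theta-\theta_0|\le1$. A Gaussian integral gives
$$
\mathbb E_{f_{\theta_0}}\{\ell^{(\beta)}(y,\theta)-\ell^{(\beta)}(y,\theta_0)\}=\frac{\int\phi^\beta}{\beta-1}\int\psi(x)^\beta\Big\{1-e^{-(\beta-1)d^2x^2/(2\beta)}\Big\}dx\ge c_1d^2 .
$$
Both constants can be chosen uniformly over $\beta\in[4/3,2]$.

Under $g$, the same expectation is at least $c_1d^2-2C_1\epsilon d$. This is bounded away from zero on $\{d\ge4C_1\epsilon/c_1\}$. It is arbitrarily close to zero on small neighbourhoods of $\theta_0$, which have positive prior mass by (8).

The loss is uniformly Lipschitz on a compact interval, so its empirical mean converges uniformly in $\theta$, almost surely. The posterior mass of $\{d\ge4C_1\epsilon/c_1\}$ therefore tends to zero. By (8) and convexity, $\limsup_n\mathrm{TVD}(m_n^{(\beta)},g)\le(1+4C_1/c_1)\epsilon$. ∎

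### A.5 Proof of Theorem 3

The proof combines the chain-rule bound for Bayesian prediction (Barron, 1987) with a fixed point that turns an average guarantee into a uniform one. Fixed points are used in a similar way by Müller and Norets (2016) for credible sets and by Kosoy (2017) for forecasting with convex sets of hypotheses.

Apply Lemma A.1. Put $r=\epsilon+5\eta$ and $\pi_i=\pi(\Theta_i)$. On cells with $\pi_i=0$ set $h_\theta=\bar p_i$, and consider only the remaining cells from now on. Let $\mathcal C_i$ be the compact convex set of probability vectors on $\mathcal K\cup\{*\}$ within $r$ of $p_i$. Fix a strictly positive $p_i^+\in\mathcal C_i$.

Let $\sigma=(\sigma_i)$ be a family of probability measures on the sets $\mathcal C_i$, with the weak topology. Let $\Pi_i$ be the equal mixture of $\sigma_i$ and the point mass at $p_i^+$. Write $m_n^\sigma$ for the Bayesian predictive of the next cell under the prior $\sum_i\pi_i\Pi_i$. For each finite string of cells, its marginal probability is bounded away from zero uniformly in $\sigma$. Therefore
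$$
Q_i^T(\xi,\sigma)=\sum_{n<T}\mathbb E_\xi\big(\mathrm{TVD}(m_n^\sigma,p_i)-r\big)_+^2
$$
is jointly continuous in $\xi\in\mathcal C_i$ and $\sigma$.

Send $\sigma$ to the set of families $\sigma'$ in which each $\sigma_i'$ maximises $\int Q_i^T(\xi,\sigma)\,\sigma_i'(d\xi)$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point $\sigma$. At that point,
$$
\max_{\xi\in\mathcal C_i}Q_i^T(\xi,\sigma)=\int Q_i^T(\xi,\sigma)\,\sigma_i(d\xi).
$$

Let $P_i$ and $P$ be the marginal laws of $T$ observed cells under the priors $\sigma_i$ and $\sum_j\pi_j\Pi_j$. Let $m_{n,i}$ be the predictive under $\sigma_i$. It lies in $\mathcal C_i$ by convexity, so $(\mathrm{TVD}(m_n^\sigma,p_i)-r)_+\le\mathrm{TVD}(m_n^\sigma,m_{n,i})$. Pinsker's inequality, the chain rule and the bound $P\ge(\pi_i/2)P_i$ now give
$$
\max_{\xi\in\mathcal C_i}Q_i^T(\xi,\sigma)\le\frac12\sum_{n<T}\mathbb E_{P_i}\mathrm{KLD}(m_{n,i}\|m_n^\sigma)=\frac12\mathrm{KLD}(P_i\|P)\le\frac12\log\frac2{\pi_i}.\tag{13}
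$$

Take a weak subsequential limit of these fixed points as $T\to\infty$. Each $Q_i^T$ is continuous, and $Q_i^T$ is non-decreasing in $T$. So the limit, again denoted $\sigma$, satisfies the final bound in (13) for every $T$.

Since $\pi(\cdot\mid\Theta_i)$ is atomless, there is a measurable map $\theta\mapsto\xi_\theta$ from $\Theta_i$ to $\mathcal C_i$ whose law is $\Pi_i$. Set $h_\theta=\bar\xi_\theta$. Then $\mathrm{TVD}(h_\theta,f_\theta)\le r+4\eta=\epsilon+9\eta$, every data set has positive marginal likelihood, and $m_n^h$ is the lift of $m_n^\sigma$.

Finally, fix $\theta_0$ and $g$. We may assume $\pi(B(\theta_0,\eta))>0$. Choose a cell $\Theta_i$ that meets $B(\theta_0,\eta)$ and has $\pi_i\ge\pi(B(\theta_0,\eta))/N(\eta)$. Then $\mathrm{TVD}(g,\bar p_i)\le r$, so the vector of cell probabilities of $g$ lies in $\mathcal C_i$. Also
$$
\mathrm{TVD}(m_n^h,g)-2r\le\mathrm{TVD}(m_n^\sigma,p_i)-r .
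$$
Letting $T\to\infty$ in the bound from (13) proves the inequality in Theorem 3. A nonnegative series with finite expectation converges almost surely, which gives the last assertion. ∎
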